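# Near-Optimal Boost-by-Majority on Multiclass Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, Freund's boost-by-majority is the optimal boosting strategy, and its error is a binomial tail. Mukherjee and Schapire formulated the corresponding game for $k$ classes under the minimal weak learning condition, which is equivalent to separability. Their optimal strategy for the 0-1 loss takes exponential time, and they asked for a near-optimal strategy that can be computed efficiently. We give two. The first has a closed form. For every $k$, every edge and every even number of rounds, its error is at most 15 times the *binary* optimum. The second is a polynomial-time approximation scheme: for every fixed $\varepsilon>0$, its error is at most $1+\varepsilon$ times the value of the $k$-class game. Both use a device resembling one in the analysis of multiclass steepest descent: a single proxy function, built from per-class terms, that controls the first- and second-order effects of a step with no dependence on $k$.

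## 1 Introduction

Boosting is a game. In each of $T$ rounds, a booster puts costs on the training examples, and a weak learner answers with a classifier that has an edge $\gamma$ under those costs. The booster wants the final vote to misclassify few examples. For two classes, Freund [7] solved this game. The optimal strategy is simple to compute, and its error is a binomial tail $B_T$.

Mukherjee and Schapire [12] developed the theory for $k$ classes. They identified the *minimal* weak learning condition, which holds for some $\gamma>0$ exactly when a weighted vote of weak classifiers separates the data. They also expressed the value $V$ of the resulting game by a recursion. For the 0-1 loss, this recursion runs over entire vectors of vote counts, and it has exponentially many states in $\min\{k,\sqrt T\}$ even after symmetry is used. Their efficient algorithm, AdaBoost.MM, replaces the 0-1 loss by an exponential loss and guarantees error $(k-1)(1-\gamma^2)^{T/2}$. Their concluding section leaves the following problem open.

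> *Is there an **efficiently computable, near-optimal** boosting strategy for the 0-1 loss under the **minimal** weak learning condition?*

We answer it affirmatively. A related device appears in the work of Fan, Schmidt and Thrampoulidis [6] on spectral descent and Muon. They write the first-order change of a multiclass loss as a mixture of pairwise margins, and bound both this change and the curvature by one proxy function. They then split the proxy into per-class terms, so that no factor of $k$ enters a step. We construct a proxy for the plurality vote whose one-step bound is likewise free of $k$.

**Table 1.** Guarantees under the minimal condition, for $\gamma\le1/2$.

| Strategy | Guaranteed error divided by $V$ | Time per example and round |
|---|---|---|
| Exact recursion [12] | $1$ | exponential |
| AdaBoost.MM [12] | $\Theta\big(k(1+\gamma\sqrt T)\big)$ | $O(k)$ |
| **Theorem 1** | at most $30$, and $15$ for even $T$ | $O(k+T)$ and one bisection |
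| **Theorem 2** | at most $1+\varepsilon$ | $(kT)^{\mathrm{poly}(1/\varepsilon)}$ |

The paper makes three contributions.

1. We construct a proxy that is within a factor 2 of the exponentiated lead of the best wrong label. In the increasing convex order, it is dominated by the exponential of the binary random walk, whatever $k$ is (Section 3).
2. We derive a closed-form booster and show that $B_T\le V\le15B_T$ for even $T$. The number of classes therefore changes the optimal error by at most an absolute constant (Section 4).
3. We show that the booster needs to follow only $\mathrm{poly}(1/\varepsilon)$ wrong labels per example exactly, outside of three easier parameter regimes. This gives error $(1+\varepsilon)V$ in polynomial time for all $k$, $\gamma$ and $T$ (Section 5).

## 2 Preliminaries

**Notation.** Let $k\ge2$, $T\ge1$ and $\gamma\in(0,1)$. We write $x_+=\max\{x,0\}$, $\Delta_k$ for the probability simplex, $e_l$ for a basis vector and $\mathbf 1$ for the all-ones vector. Constants in $O(\cdot)$ are absolute.

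Let $S_u$ be a sum of $u$ independent signs, each equal to $+1$ with probability $(1-\gamma)/2$, and put $B_T=\Pr(S_T\ge0)$. Let $\alpha=\frac12\ln\frac{1+\gamma}{1-\gamma}$, and let $\pi_u$ be the law of a sum of $u$ fair signs. Then
$$\Pr(S_u=j)=(1-\gamma^2)^{u/2}e^{-\alpha j}\pi_u(j).\tag{1}$$

**Setup.** There are $n$ examples. For each one, rename the labels so that the correct label is $1$, and call $R=\{2,\dots,k\}$ the *rivals*. Define
$$\mathcal P=\{p\in\Delta_k:\ p_1\ge p_l+\gamma\text{ for all }l\in R\}.$$
In each round the booster announces costs $c_1,\dots,c_n\in\mathbb R^k$. They must be *legal*, meaning $c_i(1)=\min_l c_i(l)$. The weak learner returns votes $h_1,\dots,h_n\in[k]$ satisfying
$$\sum_i c_i(h_i)\le\sum_i\max_{p\in\mathcal P}\langle p,c_i\rangle.\tag{2}$$
This is the minimal condition of [12]. That paper requires $p_1=\max_{l\in R}p_l+\gamma$, which gives the same maximum for legal costs.

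The votes on one example form a word $\omega$ of length $t\le T$. Let $s_l(\omega)$ count its votes for $l$, and let $d_l=s_l-s_1$ be the *lead* of rival $l$. For $J\subseteq R$, put
$$M_J=\max_{l\in J}d_l,\qquad Z_J=M_J+\gamma t.$$
We drop the subscript when $J=R$. Votes have equal weight and ties count as errors, so the error event is $\mathcal E=\{\omega\in[k]^T:M(\omega)\ge0\}$. The booster's *error* is the fraction of examples whose word lies in $\mathcal E$.

**Value.** For an event $E\subseteq[k]^T$, let $\phi_E$ be its indicator on words of length $T$. On shorter words, let
$$\phi_E(\omega)=\max_{p\in\mathcal P}\sum_l p_l\,\phi_E(\omega l).\tag{3}$$
The value of the game is $V=\phi_{\mathcal E}(\emptyset)$.

A *policy* generates a random word in which the conditional law of every letter, given the past, lies in $\mathcal P$. It may use private randomness, since $\mathcal P$ is convex. By backward induction, $\phi_E(\emptyset)$ is the largest probability of $E$ under a policy. Always playing $(\frac{1+\gamma}2,\frac{1-\gamma}2,0,\dots,0)$ shows that
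$$V\ge B_T.\tag{4}$$

**Potentials.** A *potential* is a function $\Phi\ge0$ on words with $\sum_lp_l\Phi(\omega l)\le\Phi(\omega)$ for all $p\in\mathcal P$. It is a supermartingale under every policy. It *covers* $E$ if $\Phi\ge1$ on $E$.

Nonnegative combinations of potentials are potentials. We also obtain a potential by *switching*: at a stopping time, replace $\Phi$ by another potential, chosen according to the stopped word, whose value at that word is no larger.

A legal cost $c$ is *valid* for $\Phi$ at $\omega$ if $c(l)\ge\Phi(\omega l)$ for all $l$ and $\max_{p\in\mathcal P}\langle p,c\rangle\le\Phi(\omega)$. The next lemma is the standard drifting-game argument [14, 12]. Appendix A includes a proof.

**Lemma 1 (Potentials and strategies).** *Let $\Phi$ be a potential covering $\mathcal E$.*

1. *The cost $c(l)=\max\{\Phi(\omega l),\Phi(\omega1)\}$ is valid.*
2. *A booster playing valid costs has error at most $\Phi(\emptyset)$. Playing legal costs that are entrywise within $\eta$ of valid ones adds at most $2T\eta$.*
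3. *Against any booster, a weak learner obeying (2) can force error at least $V-T/n$.*

Thus $V$ is the best guarantee that can hold for all sample sizes. Our task is to find an efficiently computable potential that covers $\mathcal E$ and starts close to $V$.

Since $V\ge(\frac{1-\gamma}2)^T$, polynomially many bits of precision suffice by part 2. In running times we take $\gamma$ rational and suppress a polynomial factor in its bit length.

## 3 A Proxy Function for the Plurality Vote

The usual smooth substitute for $e^{\max_l v_l}$ is $\sum_le^{v_l}$. Raising $v_l$ by $\lambda$ multiplies this sum by $(1-q_l)+q_le^\lambda$, where $q$ is the softmax of $v$. This one-step formula does not involve $k$, but the sum starts at $k-1$. We give up a little in the one-step formula to make the starting value a constant.

**Construction of $\mathcal G$.** For $\kappa\in(0,1]$, a nonempty set $J$ and $v\in\mathbb R^J$, define
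$$g_\kappa(x)=\frac{\kappa e^x+e^{-\kappa x}}{1+\kappa},\qquad 
\mathcal G_\kappa(v)=\Big(1+\frac1\kappa\Big)\inf_{\tau\in\mathbb R}\ e^{\tau}\prod_{l\in J}g_\kappa\big((v_l-\tau)_+\big).$$
There is one factor per class, and a class below the threshold $\tau$ contributes the factor $1$. Note that $g_1=\cosh$.

**Lemma 2 (Properties of $\mathcal G$).**

1. *$e^{\max_l v_l}\le\mathcal G_\kappa(v)\le(1+1/\kappa)\,e^{\max_l v_l}$.*
2. *$\mathcal G_\kappa(v+x\mathbf 1)=e^x\mathcal G_\kappa(v)$ for all real $x$.*
3. *There is a probability vector $q=q(v)$ on $J$ such that, for all $l\in J$ and $\lambda\ge0$,*
$$\mathcal G_\kappa(v+\lambda e_l)\le\mathcal G_\kappa(v)\big[(1-q_l)g_\kappa(\lambda)+q_le^\lambda\big].$$

*Proof.* Write $g=g_\kappa$. On $[0,\infty)$ it is nondecreasing, and $g(x)\ge\max\{1,\frac{\kappa}{1+\kappa}e^x\}$. Keeping only the factor of a largest coordinate gives the lower bound in part 1. Taking $\tau=\max_lv_l$ gives the upper bound. Shifting $\tau$ gives part 2.

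If $|J|=1$, letting $\tau\to-\infty$ shows that $\mathcal G_\kappa(v)=e^v$, and part 3 holds with $q=1$.

Suppose $|J|\ge2$. The function $\rho=g'/g$ increases continuously from $\rho(0)=0$ to the limit $1$. So the logarithm of the expression being minimized is convex in $\tau$, with derivative $1-\sum_l\rho((v_l-\tau)_+)$. This derivative vanishes at some $\tau$, which is a minimizer. At that point, $q_l=\rho((v_l-\tau)_+)$ is a probability vector.

From $g(x)-g'(x)=e^{-\kappa x}$ we get the addition formula
$$g(x+\lambda)=\big(g(x)-g'(x)\big)g(\lambda)+g'(x)e^\lambda .$$
Now evaluate the expression for $v+\lambda e_l$ at the same $\tau$. Only the factor of $l$ changes, and its argument grows by at most $\lambda$. The addition formula gives part 3. ∎

Since $\rho(x)\ge\frac12$ for $x\ge\ln(4/\kappa)$, the threshold can be found by bisection on $[\min_lv_l-\ln(4/\kappa),\ \max_lv_l]$.

**$\mathcal G$ and the binary walk.** Extend $q$ by zero to the rivals outside $J$. The weak learning condition enters through a mixture of pairwise margins:
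$$p_1-\sum_{l\in R}q_lp_l=\sum_{l\in R}q_l(p_1-p_l)\ge\gamma\qquad(p\in\mathcal P).\tag{5}$$
For $\kappa=1$, this reduces each step to a step of the binary game.

**Lemma 3 (Comparison).** *Let $\lambda>0$, let $\emptyset\ne J\subseteq R$, and put $\Psi(\omega)=\mathcal G_1(\lambda d_J(\omega))$. For every convex nondecreasing $f\ge0$, the function*
$$\Phi(\omega)=\mathbb E\, f\big(\Psi(\omega)\,e^{\lambda S_{T-t}}\big)$$
*is a potential. Put $w_1=0$, $w_l=(1+q_l)/2$ for $l\in R$, and $F^\pm=\mathbb E f\big(\Psi(\omega)e^{\lambda(S_{T-t-1}\pm1)}\big)$. Then the following cost is valid:*
$$c(l)=w_lF^++(1-w_l)F^-.\tag{6}$$

*Proof.* A vote for $1$ multiplies $\Psi$ by $e^{-\lambda}$. A vote for a rival $l$ multiplies it by at most $(1-q_l)\cosh\lambda+q_le^\lambda$. For $l\in J$ this is Lemma 2, and for $l\notin J$ the factor is $1\le\cosh\lambda$. Hence, for every $l\in[k]$,
$$\Psi(\omega l)\le\Psi(\omega)\big[w_le^\lambda+(1-w_l)e^{-\lambda}\big].$$
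The map $y\mapsto\mathbb Ef(ye^{\lambda S_{T-t-1}})$ is convex and nondecreasing. So $\Phi(\omega l)\le c(l)$ and $F^+\ge F^-$, and the latter makes $c$ legal.

For $p\in\mathcal P$, (5) gives
$$\langle p,w\rangle=\tfrac12\Big(1-p_1+\sum_{l\in R}p_lq_l\Big)\le\tfrac{1-\gamma}2.$$
Therefore $\langle p,c\rangle\le\frac{1-\gamma}2F^++\frac{1+\gamma}2F^-=\Phi(\omega)$. ∎

**$\mathcal G$ and slow starts.** Small $\kappa$ serves a different purpose. It shows that the best rival cannot gain much until the correct label has collected many votes, however many rivals there are. The proof is in Appendix A.

**Lemma 4 (Slow start).** *Let $16\le N\le H$ be integers, $\kappa=N/H$ and $\lambda=N^{-1/2}$. Then*
$$\Theta(\omega)=\mathcal G_\kappa(\lambda d_R)\exp\big(3+\lambda\gamma t-\kappa\lambda^2t-2\lambda^2s_1\big)$$
*is a potential with $\Theta(\emptyset)\le2e^3H/N$. Moreover, $\Theta\ge e^{Z/\sqrt N}$ whenever $t\le H$ and $s_1\le N$.*

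## 4 A Closed-Form Booster

We apply Lemma 3 to a hinge function. Passing from a convex comparison to a tail bound through log-concavity is a method of Pinelis [13] and Bentkus [2].

**Choice of scale.** Let $b\in\{0,1\}$ be the parity of $T$, so that $B_T=\Pr(S_T\ge b)$. Put
$$a=\frac12\ln\frac{\Pr(S_T\ge b-2)}{\Pr(S_T\ge b)}>0.$$
The binomial tail $j\mapsto\Pr(S_T\ge b+2j)$ is a log-concave sequence. It therefore lies below the geometric sequence through its terms $j=-1$ and $j=0$. Rounding $y$ up to the next integer with the parity of $T$, we obtain
$$\Pr(S_T\ge y)\le B_T\,e^{-a(y-b)}\qquad\text{for all real }y.\tag{7}$$

**The strategy.** Take $J=R$, $\lambda=2a/3$ and $f(y)=\frac12(3y-1)_+$, and play the costs (6).

Up to an additive constant, the cost vector is $\frac12(F^+-F^-)(q-e_1)$. The scalar factor is an example weight of the boost-by-majority type, and $q$ distributes it over the rivals. Computing it takes two binomial sums and one bisection with $O(k)$ work per step.

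**Theorem 1.** *For all $k\ge2$, $n\ge1$ and $\gamma\in(0,1)$, this booster has error at most*
$$15\,B_T\quad\text{if $T$ is even},\qquad 15\sqrt{\tfrac{2}{1-\gamma}}\;B_T\quad\text{if $T$ is odd}.$$
*In particular, $B_T\le V\le15B_T$ for even $T$, and $B_T\le V\le30B_T$ for all $T$ when $\gamma\le\frac12$.*

*Proof.* On $\mathcal E$ we have $\Psi\ge e^{\lambda M}\ge1$, so $f(\Psi)\ge1$ and the potential covers $\mathcal E$. Since $\Psi(\emptyset)\le2$ and $a/\lambda=3/2$, (7) gives
$$\Phi(\emptyset)\le\frac12\int_1^\infty\Pr\big(6e^{\lambda S_T}\ge y\big)\,dy\le\frac{B_Te^{ab}}2\int_1^\infty\Big(\frac y6\Big)^{-3/2}dy=6^{3/2}e^{ab}B_T.$$
Here $6^{3/2}<14.7$. For odd $T$,
$$e^{2a}\le1+\frac{\Pr(S_T=-1)}{\Pr(S_T=1)}=\frac2{1-\gamma}.$$
Lemma 1 gives the error bound. The bounds on $V$ follow from (4) and $V\le\Phi(\emptyset)$. ∎

**Remark 1.** For $\gamma\le\frac12$, Appendix B shows that $B_T=\Theta\big((1-\gamma^2)^{T/2}/(1+\gamma\sqrt T)\big)$. Theorem 1 thus improves the guarantee of AdaBoost.MM by a factor of order $k(1+\gamma\sqrt T)$, and by (4) only a constant remains. Even the simpler choice $f(y)=y$ and $\lambda=\alpha$ gives error $2(1-\gamma^2)^{T/2}$, replacing the factor $k-1$ by $2$.

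## 5 A Polynomial-Time Approximation Scheme

A comparison with the binary game cannot give a ratio close to 1. When $k$ and $T$ are large and $\gamma^2T$ is small, $V$ is close to $1$ (Appendix B), while $B_T$ is close to $\frac12$. We therefore solve (3) exactly for a few rivals and use the proxy for the others.

Fix a rational $\delta>0$ smaller than a suitable absolute constant. We aim for a potential that starts at $(1+O(\delta))V$. The lemmas of this section are proved in Appendices B and C.

**Lemma 5 (Boundary regimes).** *Suppose that $k\le\delta^{-40}$, or $\gamma\ge\delta^{40}$, or $\gamma^2T\le\delta^3$. Then some potential covering $\mathcal E$ starts at no more than $(1+O(\delta))V$ and can be evaluated in time $(kT)^{\mathrm{poly}(1/\delta)}$.*

It remains to treat the main regime
$$k>\delta^{-40},\qquad\gamma<\delta^{40},\qquad\gamma^2T>\delta^3.\tag{8}$$

**Continuing from any position.** Since $V$ can be exponentially small, every exceptional event has to be bounded relative to $B_T$. Lemma 3 supplies such a bound.

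**Lemma 6 (Continuation).** *Let $\gamma\le\frac12$, $x\ge0$ and $\emptyset\ne J\subseteq R$. There is a potential $\Phi^{J,x}$ of the form in Lemma 3 that covers $\{M_J\ge-x\}$ and satisfies*
$$\Phi^{J,x}(\omega)\le O(B_T)\exp\big(\alpha(Z_J(\omega)+x)-\gamma^2t/4\big).$$

**The opening phase.** Assume (8), and put
$$x_j=\delta^j/\gamma,\qquad N_j=\lceil x_j^2\rceil,\qquad H=\min\big\{T,\lceil1/(\delta\gamma^2)\rceil\big\}.$$
We will use these elementary facts:

- $\gamma\le\alpha\le1.1\gamma$, so $\alpha x_j\le1$ for $j\ge1$.
- $\delta^3\le\gamma^2H\le2/\delta$ and $\gamma T>x_3$. If $H<T$, then $\gamma^2H\ge1/\delta$.
- For $j\in\{5,9\}$, we have $16\le N_j\le H$, $\sqrt{N_j}\le2x_j$ and $H/N_j\le2\delta^{-19}$.

For $j\in\{5,9\}$, let $\sigma_j$ be the first time at which $s_1=N_j$ or $t=H$. Let $\Theta_j$ be the potential of Lemma 4 with $N=N_j$, and set $\Xi_j=e^{1-1/(2\delta)}\Theta_j$. Since $(N_j^{-1/2}-\alpha)x_{j-1}\ge\frac1{2\delta}-1>0$, Lemma 4 gives
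$$\Xi_j(\emptyset)=O(\delta),\qquad \Xi_j\ge e^{\alpha Z}\,\mathbb 1\{Z>x_{j-1}\}\ \text{ at time }\sigma_j.\tag{9}$$

The booster ends its opening phase at $\sigma_9$. By (9), up to a negligible cost, no rival has then risen more than $x_8$ above the line $-\gamma t$. The next lemma says that a head start of this size is worth little. Let $V^x$ be the largest probability under a policy that $M\ge-x$ at time $T$.

**Lemma 7 (Head start).** *Under (8), $V^{2x_8}\le(1+O(\delta))V$.*

**Following a few rivals.** Put $r=\lfloor2H/N_9\rfloor$, so that $2\le r\le4\delta^{-19}<k-1$. For a set $J$ of $r$ rivals and $z\in\mathbb R^J$, let $U_u(z)$ be the largest probability that $\max_{l\in J}(z_l+d_l)\ge0$ after $u$ fresh rounds.

By symmetry, $U_u$ does not depend on the choice of $J$. It is nondecreasing and depends only on $\lfloor z\rfloor$. The potential $\phi_{\{M_J\ge0\}}$ equals $U_{T-t}(d_J)$, and (3) computes it from $T^{O(r)}$ states. The same computation gives
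$$K=\max_{0\le t\le H}U_{T-t}\big((x_8-\gamma t)\mathbf 1\big).$$

**Lemma 8 (Waiting).** *Under (8), $K\le(1+O(\delta))V^{2x_8}$.*

We can now assemble the strategy.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a deterministic booster with the following property. For all $k\ge2$, $T\ge1$, $n\ge1$ and rational $\gamma\in(0,1)$, its error against any weak learner obeying (2) is at most $(1+\varepsilon)V$. It uses time $(kT)^{\mathrm{poly}(1/\varepsilon)}$ per example and round.*

*Proof.* Take $\delta$ to be a small constant multiple of $\varepsilon$. By Lemmas 1 and 5, we may assume (8). Before time $\sigma=\sigma_9$, use the potential
$$\Phi_0=K+CB_T(\delta+\Xi_9),$$
where $C$ is a large absolute constant. At time $\sigma$, switch according to the cases below. In each case we check that the new potential covers all erroneous continuations of the stopped word, and is at most $\Phi_0$ at that word.

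*Case 1: $Z>x_8$.* Switch to $\Phi^{R,0}$. By Lemma 6 and (9), its value is at most $O(B_T)e^{\alpha Z}\le O(B_T)\,\Xi_9$.

*Case 2: $Z\le x_8$ and $s_1<N_9$.* Then $\sigma=H$. If $H=T$, then $M\le x_8-\gamma T<0$, so there is no error and we switch to $0$. If $H<T$, switch to $\Phi^{R,0}$. Its value is $O(B_T)e^{-1/(4\delta)}=O(\delta B_T)$.

*Case 3: $Z\le x_8$ and $s_1=N_9$.* Let $J$ consist of $r$ rivals with the most votes, and switch to
$$U_{T-t}(d_J)+\Phi^{R\setminus J,\,0}.$$
Every lead is at most $x_8-\gamma\sigma$, so the first term is at most $K$. A rival outside $J$ has at most $H/(r+1)<N_9/2$ votes. By (8),
$$Z_{R\setminus J}\le-\frac{N_9}2+\gamma H\le-\frac{\delta^{-22}}{2\gamma}+\frac2{\delta\gamma}\le-\frac1{\delta\gamma}.$$
So the second term is $O(B_T)e^{-1/\delta}=O(\delta B_T)$.

The result is a potential covering $\mathcal E$, and by (9) it starts at $K+O(\delta B_T)$. Lemmas 7 and 8 and inequality (4) bound this by $(1+O(\delta))V$. Evaluating it requires the table for $U$, binomial sums and bisections, so it takes time $(kT)^{O(r)}$. Lemma 1 turns it into the claimed booster. ∎

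**Remark 2.** The exact strategy of [12] runs in polynomial time when $k$ is fixed. In Theorem 2 the exponent depends only on $\varepsilon$, and the approximation is multiplicative even when $V$ is exponentially small. That exponent is very large and we have not tried to reduce it. The booster of Theorem 1 is the one suited to implementation.

## 6 Related Works

Boost-by-majority is due to Freund [7]. Schapire [14] generalized it to drifting games, and Luo and Schapire [10] studied relaxed potentials for such games. Mukherjee and Schapire [12] introduced the multiclass game considered here. They compute the 0-1 potential efficiently when the weak learner must beat one *fixed* baseline distribution. That assumption is stronger than separability, and it removes the maximum from (3). Online versions of boost-by-majority were given by Beygelzimer, Kale and Luo [3] for two classes and by Jung, Goetz and Tewari [9] for many. The latter also use a fixed baseline, and note the computational difficulty of the minimal condition.

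The role of $k$ has been studied in other models of boosting. Brukhim et al. [5] consider weak learners that are agnostic learners for the classification loss. Brukhim, Daniely, Mansour and Moran [4] obtain bounds independent of $k$ by a recursive, list-based procedure under a different weak learning condition. Zou and Xu [15] show that factorized AdaBoost.MH matches the rate of AdaBoost.MH. These results do not approximate the value of the game (3).

The use of one proxy for both orders of a multiclass step, and its decomposition by class, have analogues in the work of Fan, Schmidt and Thrampoulidis [6]. Their proxy is built from the softmax and yields margin convergence rates. An infimum over a threshold, as in $\mathcal G_\kappa$, appears in optimized certainty equivalents [1] and in sparsemax [11]. What is specific here is the choice of $g_\kappa$, whose addition formula at $\kappa=1$ reproduces the binary step exactly. The two-point convex comparison goes back to Hoeffding [8].

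## 7 Conclusion

Multiclass boosting under the minimal condition admits efficient near-optimal strategies for the 0-1 loss. A closed-form strategy is within an absolute constant of the binary optimum when $T$ is even or $\gamma\le\frac12$. A polynomial-time scheme comes within any fixed factor $1+\varepsilon$ of the $k$-class value for all parameters. We do not know whether the running time can also be polynomial in $1/\varepsilon$. The supremum of $V/B_T$ over all $k$, $\gamma$ and even $T$ lies between 2 and 15, and its exact value is open.

## Appendix A: Lemmas on Potentials and the Proxy

**Proof of Lemma 1.** *Part 1.* The cost is legal and dominates $\Phi(\omega\,\cdot)$. Given $p\in\mathcal P$, move to label $1$ all mass on labels $l$ with $\Phi(\omega l)<\Phi(\omega1)$. The result $p'$ lies in $\mathcal P$, and $\langle p,c\rangle=\sum_lp'_l\Phi(\omega l)\le\Phi(\omega)$.

*Part 2.* Let $\omega_i$ be the word of example $i$. Validity and (2) give
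$$\sum_i\Phi(\omega_ih_i)\le\sum_ic_i(h_i)\le\sum_i\Phi(\omega_i).$$
With approximate costs, each inequality loses at most $n\eta$. After $T$ rounds, the sum of the potentials is at least the number of errors.

*Part 3.* Given the costs, consider the polytope of all $(p^1,\dots,p^n)\in\Delta_k^n$ for which $\sum_i\langle p^i,c_i\rangle$ is at most the right side of (2). It contains $\mathcal P^n$. So the maximum of $\sum_{i,l}p^i_l\phi_{\mathcal E}(\omega_il)$ over it is at least $\sum_i\phi_{\mathcal E}(\omega_i)$.

The maximum is attained at a vertex. Only one constraint was added to $\Delta_k^n$, so this vertex lies on an edge of $\Delta_k^n$, and at most one $p^i$ is not a point mass. Replace that one by $e_1$. This does not increase the cost, and it lowers the objective by at most $1$. The weak learner plays the resulting votes. Over $T$ rounds, $\sum_i\phi_{\mathcal E}(\omega_i)$ falls from $nV$ by at most $T$. ∎

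**Proof of Lemma 4.** Put $\theta=e^\lambda-1$. Since $\lambda\le\frac14$, we have $\lambda\le\theta\le\frac54\lambda$, and
$$e^{-2\lambda^2}\le1-\tfrac{15}8\lambda^2\le1-\theta^2=(1-\theta)e^\lambda.$$
The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $1\le g_\kappa(\lambda)\le1+\kappa\lambda^2$.

Consider $\mathcal G_\kappa(\lambda d_R)e^{-2\lambda^2s_1}$. A vote for $1$ multiplies it by $e^{-\lambda-2\lambda^2}\le g_\kappa(\lambda)-\theta$. By Lemma 2, a vote for a rival $l$ multiplies it by at most $g_\kappa(\lambda)+q_l\theta$. By (5), the mean factor under $p\in\mathcal P$ is at most
$$g_\kappa(\lambda)-\theta\gamma\le\exp(\kappa\lambda^2-\lambda\gamma).$$
Hence $\Theta$ is a potential. The two bounds follow from part 1 of Lemma 2, because $\kappa\lambda^2t=t/H$ and $\lambda^2s_1=s_1/N$. ∎

## Appendix B: Boundary Regimes and Continuation

**Proof of Lemma 5.** *Few classes.* If $k\le\delta^{-40}$, compute $\phi_{\mathcal E}$ by (3). There are at most $(T+1)^k$ count vectors, and each requires one linear program.

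*Short horizon.* Suppose $k>\delta^{-40}$ and $\gamma^2T\le\delta^3$. Let $m=\lceil1/\delta\rceil$, let $\mu$ be uniform on $[m]$, and let $p=\gamma e_1+(1-\gamma)\mu\in\mathcal P$.

Under independent votes from $\mu$, label $1$ is the strict winner with probability at most $1/m\le\delta$. Also
$$\mathrm{KL}(p\|\mu)\le\chi^2(p\|\mu)=\gamma^2(m-1)\le\gamma^2/\delta.$$
By Pinsker's inequality, the $T$-fold products of $p$ and $\mu$ are within $\delta$ in total variation. Thus $V\ge1-2\delta$, and the constant potential $1$ suffices.

*Large edge.* Suppose $\gamma\ge\delta^{40}$. Let $j_l=t-s_1-s_l$ count the votes for rivals other than $l$, and let $j_*=\min_{l\in R}j_l$. Put
$$L=\big\lceil2\gamma^{-2}\ln(2k(T+1)/\delta)\big\rceil,\qquad E=\mathcal E\cap\{j_*\le L\}.$$
We have $\phi_E(\emptyset)\le V$. Since $j_*$ never decreases, $\phi_E$ vanishes once $j_*>L$. Otherwise, by symmetry, it depends only on $t$, $s_1$ and the partition of $j_*$ formed by the rival counts after a largest one is removed. There are at most $(T+1)^22^{L+1}=(kT)^{\mathrm{poly}(1/\delta)}$ such states.

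To cover $\mathcal E\setminus E$, put $\nu=(1-\gamma^2)^{-1/2}$ and, for $l\in R$,
$$\Pi_l=e^{\alpha d_l}\,\nu^{\,j_l-(T-t)}.$$
This is a potential provided that
$$p_1e^{-\alpha}+p_le^\alpha+(1-p_1-p_l)\nu\le1/\nu\qquad(p\in\mathcal P).$$
The pair $(p_1,p_l)$ lies in the triangle with vertices $(1,0)$, $(\gamma,0)$ and $(\frac{1+\gamma}2,\frac{1-\gamma}2)$. Using $e^{-\alpha}=(1-\gamma)\nu$ and $e^{\alpha}=(1+\gamma)\nu$, the left side equals $1/((1+\gamma)\nu)$ at the first vertex and $1/\nu$ at the other two. So the inequality holds.

On $\mathcal E\setminus E$, some rival has $d_l\ge0$ and $j_l\ge L+1$. Hence $\nu^{-L-1}\sum_{l\in R}\Pi_l$ covers this event. By (1), and because $b$ is a mode of $\pi_T$,
$$B_T\ge\Pr(S_T=b)\ge\frac{\nu^{-T}e^{-\alpha}}{T+1}\ge\frac{\nu^{-T-1}}{2(T+1)}.$$
The covering potential therefore starts at no more than
$$k\nu^{-T-L-1}\le2k(T+1)e^{-\gamma^2L/2}B_T\le\delta V.$$
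Adding it to $\phi_E$ completes the proof. ∎

**Proof of Lemma 6.** Apply Lemma 3 with $\lambda=\alpha/2$ and $f(y)=(2e^{\alpha x/2}y-1)_+$. The resulting potential covers $\{M_J\ge-x\}$.

Put $u=T-t$ and $y_j=2\Psi e^{\alpha(x+j)/2}$. By (1),
$$\Phi^{J,x}=4e^{\alpha x}\Psi^2(1-\gamma^2)^{u/2}\sum_j\pi_u(j)\frac{(y_j-1)_+}{y_j^2}.$$
The sum is at most $1$. For $u\ge1$ it is also at most $u^{-1/2}/(1-e^{-\alpha})$. Indeed, $\pi_u\le u^{-1/2}$, each nonzero fraction is at most $1/y_j\le1$, and consecutive values of $y_j$ on the support have ratio $e^\alpha$. Since $\Psi^2\le4e^{\alpha M_J}$,
$$\Phi^{J,x}\le O(1)\,e^{\alpha(M_J+x)}\,\frac{(1-\gamma^2)^{u/2}}{1+\gamma\sqrt u}.\tag{10}$$

Next we bound $B_T$ from below. Let $\ell=\min\{\sqrt T,1/\gamma\}\ge1$. At least $\ell/3$ integers $j\in[0,\ell]$ have the parity of $T$. Each has $\pi_T(j)=\Omega(T^{-1/2})$ by Stirling's formula, and $e^{-\alpha j}\ge e^{-1.1}$. So (1) gives
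$$B_T=\Omega\left(\frac{(1-\gamma^2)^{T/2}}{1+\gamma\sqrt T}\right).\tag{11}$$
The matching upper bound follows from (4) and from (10) at the empty word with $J=R$ and $x=0$.

Divide (10) by (11), and use $1+\gamma\sqrt T\le(1+\gamma\sqrt t)(1+\gamma\sqrt u)$. This gives
$$\Phi^{J,x}\le O(B_T)\,e^{\alpha(Z_J+x)}\,e^{-\alpha\gamma t}(1-\gamma^2)^{-t/2}(1+\gamma\sqrt t).$$
The claim follows from three estimates: $\alpha\ge\gamma$; $(1-\gamma^2)^{-1/2}\le e^{0.6\gamma^2}$ for $\gamma\le\frac12$; and $1+\gamma\sqrt t=O(e^{0.15\gamma^2t})$. ∎

## Appendix C: Head Start and Waiting

**Proof overview.** For Lemma 7, we simulate a policy that exploits a head start, and occasionally report to it a correct vote that was never cast. There are too few false reports to change its law much, but enough to replace the head start. For Lemma 8, a policy lets time pass by spreading its votes over all $k$ labels.

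**Proof of Lemma 7.** Let $P$ be the law of a policy that maximizes the probability of $E=\{M\ge-2x_8\}$. Write $p^{(t)}$ for the conditional law of its $t$-th letter. Put
$$\sigma=\sigma_5,\qquad N=N_5,\qquad\theta=\delta^2/\sqrt N,\qquad A=\sum_{t\le\sigma}p_1^{(t)}.$$
Let $G$ be the event that $s_1(\sigma)=N$ and $\theta(A-N)\le\delta$.

*Step 1: $P(E\setminus G)=O(\delta B_T)$.* By Lemma 6, the conditional probability of $E$ given the word up to time $\sigma$ is at most
$$O(B_T)\exp\big(\alpha Z(\sigma)-\gamma^2\sigma/4\big).$$
The complement of $G$ is contained in the union of three events, all determined at time $\sigma$.

- Suppose $Z(\sigma)>x_4$. By (9) and optional stopping, this contributes $O(B_T)\,\Xi_5(\emptyset)=O(\delta B_T)$.
- Suppose $Z(\sigma)\le x_4$ and $s_1(\sigma)<N$, so that $\sigma=H$. If $H=T$, then $M\le x_4-x_3<-2x_8$ and $E$ fails. If $H<T$, the contribution is $O(B_T)e^{-1/(4\delta)}$.
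- Suppose $Z(\sigma)\le x_4$ and $\theta(A-s_1(\sigma))>\delta$. The process $s_1(t)-\sum_{t'\le t}p_1^{(t')}$ is a martingale, so $\mathbb E(A-s_1(\sigma))^2\le\mathbb EA=\mathbb Es_1(\sigma)\le N$. By Chebyshev's inequality, this event has probability at most $\theta^2N/\delta^2=\delta^2$. It contributes $O(\delta^2B_T)$.

*Step 2: a new policy.* Build a simulated word $\omega$ of length $T$ as follows. At each position, let $p$ be the conditional law under $P$ given the simulated prefix.

- At positions up to $\sigma$, with probability $\theta p_1/(1+\theta p_1)$, append a *false* letter $1$ without using a real round.
- Otherwise, and at all positions after $\sigma$, cast a real vote with law $p$ and append it.

If $F$ letters were false, then $F$ real rounds remain when $\omega$ is complete. In these rounds, vote for $1$ with probability $\frac{1+\gamma}2$, and otherwise for a fixed rival that leads in $\omega$. Every real vote has conditional law in $\mathcal P$, so this is a policy.

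Let $Q$ be the law of the simulated word. On $G$,
$$\frac{Q(\omega)}{P(\omega)}=\prod_{t\le\sigma}\frac{1+\theta\,\mathbb 1\{\omega_t=1\}}{1+\theta p_1^{(t)}}\ge\exp\Big(\theta(N-A)-\frac{\theta^2N}2\Big)\ge1-2\delta.\tag{12}$$

*Step 3: the false letters replace the head start.* Condition on a simulated word $\omega\in E\cap G$. Each of its $N$ letters $1$ up to time $\sigma$ is false independently with probability $\theta/(1+\theta)$. So $F$ is binomial, with mean at least $\theta N/2\ge x_7/2$. By Chebyshev's inequality, $F\ge x_7/4\ge4x_8$ except with probability $O(1/x_7)=O(\delta)$.

In that case, the real lead of the leading rival before the last $F$ rounds is
$$M(\omega)+F\ge F-2x_8\ge F/2.$$
The last rounds add a copy of $S_F$, which has mean at least $-F/4$ and variance at most $F$. So the lead ends nonnegative except with probability at most $16/F=O(\delta)$.

Combining this with (12) and Step 1,
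$$V\ge(1-O(\delta))\,Q(E\cap G)\ge(1-O(\delta))\big(V^{2x_8}-O(\delta B_T)\big).$$
Since $B_T\le V$, the lemma follows. ∎

**Proof of Lemma 8.** Let $t\le H$ attain the maximum defining $K$, and fix a set $J$ of $r$ rivals. For $t$ rounds, vote independently with law $\gamma e_1+(1-\gamma)\mathbf 1/k\in\mathcal P$.

Each lead then has mean $-\gamma t$ and variance at most $H(\gamma+2/k)\le3\delta^{40}H$. By Chebyshev's inequality and a union bound, $d_l\ge-\gamma t-x_8$ for all $l\in J$, except with probability at most
$$\frac{3\delta^{40}\,rH}{x_8^2}\le3\delta^{40}\cdot4\delta^{-19}\cdot2\delta^{-17}=24\delta^4.$$
For the remaining rounds, follow a policy attaining $U_{T-t}((x_8-\gamma t)\mathbf 1)=K$. With probability $K$, some rival in $J$ increases its lead by at least $\gamma t-x_8$ during these rounds. If the bound on the earlier leads held, that rival ends with lead at least $-2x_8$. Hence $V^{2x_8}\ge(1-24\delta^4)K$. ∎
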